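\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}

\begin{document}
\title[Strong convergence without viscosity]{Strong convergence without
viscosity: sharp conditions on the step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{47H09; 47J25; 47A35}
\keywords{Hilbert space; variational inequality problem; nonexpansive mapping;
variable step sizes; quasi-periodic products}

\begin{abstract}
Let $Q$ be a closed affine subspace of a real Hilbert space, $S$ an affine
nonexpansive mapping and $A$ an affine inverse strongly monotone operator. The
Takahashi--Toyoda process
\[
x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n)
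\]
converges strongly to a common solution, if there is one, when $\lambda_n$ is
constant. We show that varying the step sizes can destroy this property, and we
find exactly how much variation is always tolerated. Let $V_n$ be the sum of the
squared deviations of the first $n$ step sizes and $D_n$ their discrepancy.
Strong convergence holds if $\sum\frac{\log n}{nV_n}$ or
$\sum\frac{1}{nD_n\log n}$ diverges, and every growth bound that fails one of
these tests admits a linear counterexample. In particular, for constant
$\alpha_n$, the step sizes $\lambda+cn^{-\theta}$ guarantee strong convergence
if and only if $\theta\geq1/2$. As an application, Sakai's theorem on
quasi-periodic products of orthogonal projections extends to linear firmly
nonexpansive operators when the discrepancy of the order is $O(\log\log n)$, and
fails for two Douglas--Rachford operators when it is
$O((\log\log n)^{1+\varepsilon})$.
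\end{abstract}
\maketitle

\section{Introduction}

\noindent We work in a real Hilbert space $\HH$, with data that satisfy the
following assumptions.
\par\noindent(A1) $Q$ is a nonempty closed affine subspace of $\HH$.
\par\noindent(A2) $S:Q\to Q$ is affine and nonexpansive.
\par\noindent(A3) $A:Q\to\HH$ is affine and, for some $\nu>0$,
\[
\langle Ax-Ay,x-y\rangle\geq\nu\|Ax-Ay\|^2\quad\forall x,y\in Q.
\]
Write $F_{ix}(S)$ for the fixed point set of $S$, and $S_{VI(A,Q)}$ for the set
of $q\in Q$ with $\langle Aq,x-q\rangle\geq0$ for all $x\in Q$.
\par\noindent(A4) The set $\Omega:=F_{ix}(S)\cap S_{VI(A,Q)}$ is nonempty.

To approximate a point of $\Omega$, Takahashi and Toyoda \cite{TT} proposed in
2003 the algorithm
\begin{equation}\label{TT}
\left\{\begin{array}{l}
x_1\in Q,\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n),\quad n\geq1.
\end{array}\right.
\end{equation}
Here, and whenever we refer to \eqref{TT}, the pairs $(\alpha_n,\lambda_n)$ are
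taken in a compact subset of $]0,1[\times]0,2\nu[$. Their theorem gives weak
convergence to a point of $\Omega$, even if $Q$ is only closed and convex and
$S,A$ are nonlinear. In that generality strong convergence fails, as the examples
of Genel and Lindenstrauss \cite{GL} and Hundal \cite{Hu} show; see \cite{BT} for
a recent example of this kind. Iiduka and Takahashi \cite{IT} restored it by
adding an anchor, and May \cite{May} treated the viscosity version
\begin{equation}\label{visc}
x_{n+1}=\varepsilon_nf(x_n)+(1-\varepsilon_n)SP_Q(x_n-\lambda_nAx_n),
\end{equation}
where $f$ is a contraction. With $\varepsilon_n=1/n$, for instance,
\eqref{visc} converges strongly for all step sizes of bounded variation in a
compact subset of $]0,2\nu[$.

The counterexamples just mentioned are nonlinear. For affine data and constant
parameters, \eqref{TT} itself converges strongly to $P_\Omega x_1$, by the
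results of Browder and Petryshyn \cite{BP} and of Baillon, Bruck and Reich
\cite{BBR}. The same results cover periodic parameters, and a routine
perturbation argument allows $\sum(\lambda_n-\lambda)^2<\infty$. For orthogonal
projections much more is known. Their products converge strongly in periodic
order (Halperin \cite{Ha}) and in every \emph{quasi-periodic} order, that is,
when each factor recurs with bounded gaps (Sakai \cite{Sa}). The divergent
products of Paszkiewicz, Kopeck\'a and M\"uller \cite{KM,KP} therefore need
unbounded gaps. Since \eqref{TT} uses both $S$ and $A$ at every step, one might
expect the viscosity term to be superfluous for affine data.

We show that it is not, and we determine how far the step sizes may vary before
it is needed. We measure their variation by the nondecreasing sequences
\begin{equation}\label{VD}
V_n=1+\min_{\lambda}\sum_{k\leq n}|\lambda_k-\lambda|^2,\qquad
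D_n=1+\min_{\lambda}\max_{l\leq n}
\Big|\sum_{k\leq l}(1-\alpha_k)(\lambda_k-\lambda)\Big|.
\end{equation}
We prove that, under (A1)--(A4), the algorithm \eqref{TT} converges strongly to
$P_\Omega x_1$ whenever
\begin{equation}\label{test}
\sum_{n\geq2}\frac{\log n}{nV_n}=+\infty\qquad\text{or}\qquad
\sum_{n\geq2}\frac{1}{nD_n\log n}=+\infty .
\end{equation}
Thus $V_n=O(\log^2n)$ is enough, and so is $D_n=O(\log\log n)$. We then prove
that both tests are exact. For any nondecreasing bound on $V_n$, or on $D_n$,
that makes the corresponding series converge, there are convergent step sizes
obeying the bound and linear data for which \eqref{TT} does not converge
strongly. For $V_n$ these step sizes can be taken decreasing, so that
\eqref{visc} does converge strongly with them.

Exactness refers to growth conditions: we do not characterize every individual
sequence $\{\lambda_n\}$. We do obtain a necessary and sufficient condition for
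regular monotone sequences, such as $\lambda+cn^{-\theta}$. The second test also
gives the exact extent to which Sakai's theorem survives without
self-adjointness.

Section 2 rewrites \eqref{TT} as a weighted average of linear operators and
proves two estimates for such averages. Section 3 proves that \eqref{test} is
sufficient. Sections 4 and 5 construct the counterexamples for the first and the
second test. Section 6 contains the applications.

\section{Preliminaries}

Let $U_1,\dots,U_m$ be linear nonexpansive operators on $\HH$. We shall study
the more general process
\begin{equation}\label{gen}
x_{n+1}=T_nx_n,\qquad T_n=\alpha_nI+(1-\alpha_n)\sum_{i=1}^mw_{n,i}U_i,
\end{equation}
always under the following hypothesis.
\par\smallskip\noindent(H) Each $w_n=(w_{n,1},\dots,w_{n,m})$ is a probability
vector. There are $c>0$ and $n_0\in\mathbb N$ such that
$c\leq\alpha_n\leq1-c$ for all $n$ and, for each $i$, any $n_0$ consecutive
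indices include one with $w_{n,i}\geq c$.
\par\smallskip\noindent For this process $\Omega$ denotes
$\bigcap_iF_{ix}(U_i)$. The letter $C$ stands for positive constants whose value
may vary.

\begin{lemma}\label{red}
Under {\rm(A1)--(A4)} and after a translation, \eqref{TT} is a process
\eqref{gen} in the Hilbert space $Q$, with the same set $\Omega$ and with
\begin{equation}\label{mu}
m=2,\qquad w_n=(1-\mu_n,\mu_n),\qquad\mu_n=\lambda_n/(2\nu).
\end{equation}
Conversely, every pair of orthogonal operators $U_1,U_2$ on $\HH$ arises in this
way from linear data with $Q=\HH$.
\end{lemma}

\begin{proof}
Translate so that $0\in\Omega$. Then $Q$ is a subspace, $S$ is linear and
$A0\perp Q$. The operator $P_QA$ is linear and $\nu$ inverse strongly monotone,
so $R=I-2\nu P_QA$ is nonexpansive, and $F_{ix}(R)=S_{VI(A,Q)}$. Taking $U_1=S$
and $U_2=SR$ gives \eqref{gen}. If $Sx=SRx=x$, then $S^*x=x$, hence
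$\langle Rx,x\rangle=\|x\|^2$ and $Rx=x$. The two sets $\Omega$ therefore agree.
For the converse, take $S=U_1$ and $A=(I-U_1^{-1}U_2)/(2\nu)$.
\end{proof}

We use the notation
\[
\beta_n=1-\alpha_n,\quad L_i=I-U_i,\quad W_n=\sum_iw_{n,i}L_i,\quad
\EE(x)=\sum_i\langle L_ix,x\rangle,
\]
so that $T_n=I-\beta_nW_n$. We put $\Phi_{n,k}=T_{n-1}\cdots T_k$ and
$\Phi_{k,k}=I$. If $L$ is one of $L_i,L_i^*,W_n,W_n^*$, then $\|I-L\|\leq1$, and
so
\begin{equation}\label{coco}
\|Lx\|^2\leq2\langle Lx,x\rangle\leq2\EE(x).
\end{equation}
In particular $\EE$ is a nonnegative quadratic form that vanishes exactly on
$\Omega$.

\begin{lemma}\label{energy}
For all $x_1,y\in\HH$ and $n\geq1$,
\[
\sum_{j\geq1}\EE(x_j)\leq C\|x_1\|^2,\qquad
\sum_{j<n}\EE(\Phi_{n,j+1}^*y)\leq C\|y\|^2,
\]
where $C$ depends only on $m,c,n_0$.
\end{lemma}

\begin{proof}
By \eqref{coco},
$\|T_jx\|^2\leq\|x\|^2-2\alpha_j\beta_j\langle W_jx,x\rangle$. Hence
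$\sum\langle W_jx_j,x_j\rangle$ and $\sum\|x_{j+1}-x_j\|^2$ are at most
$C\|x_1\|^2$. Given $i$ and $j$, choose $l\in[j,j+n_0[$ with $w_{l,i}\geq c$.
Then
\[
\langle L_ix_j,x_j\rangle\leq\tfrac2c\langle W_lx_l,x_l\rangle+4\|x_l-x_j\|^2,
\]
and summation gives the first estimate. The vectors $y_j=\Phi_{n,j+1}^*y$
satisfy $y_{j-1}=T_j^*y_j$, so the same argument applies to them, except for the
last $n_0$ terms. Each of these is at most $2m\|y\|^2$.
\end{proof}

As a consequence, errors that factor through the operators $L_i$ need only be
square summable.

\begin{lemma}\label{pert}
If $z_{j+1}=T_jz_j+e_j+\sum_iL_ig_{j,i}$ for $j\geq k$, then
\[
\sup_{n\geq k}\|z_n-\Phi_{n,k}z_k\|\leq\sum_{j\geq k}\|e_j\|
+C\Big(\sum_{j\geq k}\sum_i\|g_{j,i}\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\|y\|=1$ and $y_j=\Phi_{n,j+1}^*y$. Then
\[
\langle z_n-\Phi_{n,k}z_k,y\rangle=\sum_{j=k}^{n-1}
\Big(\langle e_j,y_j\rangle+\sum_i\langle g_{j,i},L_i^*y_j\rangle\Big),
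\]
and $\sum_{j,i}\|L_i^*y_j\|^2\leq C$ by \eqref{coco} and Lemma \ref{energy}.
\end{proof}

\section{The convergence of the algorithm (\protect\ref{TT})}

For the process \eqref{gen}, define $V_n$ and $D_n$ by \eqref{VD}, with $w_k$ in
place of $\lambda_k$ and the minima taken over $\mathbb R^m$. In the case
\eqref{mu} the two definitions differ by bounded factors.

\begin{theorem}\label{main}
If \eqref{test} holds, every sequence generated by \eqref{gen} converges strongly
to $P_\Omega x_1$. In particular, this is true of \eqref{TT} under
{\rm(A1)--(A4)}.
\end{theorem}

We shall sort directions by the time that the orbit spends in them. An orbit that
does not converge has to move into directions with longer and longer occupation
times, and we bound the rate of this transfer. The argument is in the spirit of
the estimate of the energy flux across scales in \cite{CET}, with a decomposition
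adapted to the orbit in place of the Fourier decomposition.

\begin{proof}
Each $T_n$ fixes the points of $\Omega$. We may therefore assume that
$x_1\perp\Omega$ and $\|x_1\|\leq1$, and we have to show that $x_n\to0$. Suppose
that $\|x_n\|$ decreases to $\ell>0$. For an integer $M\geq2$, set
\[
\eta=\eta(M)=\sum_{M\leq n<M^9}\EE(x_n),\qquad\Lambda=\log M.
\]
By Lemma \ref{energy}, $\eta\to0$ as $M\to\infty$. We shall prove that, for all
large $M$,
\begin{equation}\label{claim}
\frac{\Lambda^2}{V_{M^9}}+\frac1{D_{M^9}}\leq C\eta(M).
\end{equation}

\emph{Step 1: a test operator.} Divide $[M,M+M^8[$ into $M^4$ blocks of $M^4$
consecutive integers. On one of them, say $[N-M^4,N[$, the sum of the $\EE(x_n)$
is at most $\eta/M^4$. Since $\|x_{n+1}-x_n\|^2\leq2\EE(x_n)$,
\begin{equation}\label{block}
\|x_N-x_n\|^2\leq2\eta\quad\text{for }N-M^4\leq n<N.
\end{equation}
Let $\II=[M,N[\,\cap\,\mathbb N$, and consider the positive semidefinite finite
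rank operator
\[
Gy=\sum_{n\in\II}\beta_n\langle y,x_n\rangle x_n .
\]
Let $\{f_a\}$ be an orthonormal basis of its range with $Gf_a=r_af_a$, $r_a>0$.
For $n\in\II$ we can write $x_n=\sum_ax_{n,a}f_a$, and
\begin{equation}\label{orth}
\sum_{n\in\II}\beta_nx_{n,a}x_{n,b}=\langle Gf_a,f_b\rangle
=\begin{cases}r_a&\text{if }a=b,\\0&\text{otherwise.}\end{cases}
\end{equation}
Hence every bilinear form $B$ satisfies
\begin{equation}\label{trace}
\sum_{n\in\II}\beta_nB(x_n,x_n)=\sum_ar_aB(f_a,f_a).
\end{equation}
Let $F$ vanish on $\ker G$ and satisfy $Ff_a=\phi_af_a$, where
\[
\phi_a=\min\{\Lambda,\max\{0,\log(r_a/M^2)\}\}.
\]
Then $0\leq F\leq\Lambda I$, and \eqref{trace} gives
\begin{equation}\label{en}
\sum_ar_a\EE(f_a)\leq\eta,\qquad
\sum_{n\in\II}\beta_n\EE(Fx_n)\leq\Lambda^2\eta .
\end{equation}

\emph{Step 2: the two ends of $\II$.} Let $y$ be a unit vector in the span of the
$f_a$ with $r_a>M^2$. By the Cauchy--Schwarz inequality and \eqref{en},
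\[
\EE(y)\leq\sum_{r_a>M^2}\EE(f_a)\leq\eta/M^2 .
\]
Therefore $|\langle x_M-x_1,y\rangle|\leq\sum_{n<M}\|W_n^*y\|\leq\sqrt{2\eta}$.
As $M\to\infty$, every weak cluster point of such vectors $y$ lies in $\Omega$,
so $\langle x_1,y\rangle\to0$ uniformly in $y$. It follows that
$\langle Fx_M,x_M\rangle=o(\Lambda)$.

Now let $y$ be a unit vector orthogonal to all $f_a$ with $r_a>M^3$. Then
$\langle Gy,y\rangle\leq M^3$, so $\langle x_n,y\rangle^2\leq1/(cM)$ for some
$n\in[N-M^4,N[$. By \eqref{block}, $\langle x_N,y\rangle\to0$ uniformly in $y$.
Since $\phi_a=\Lambda$ when $r_a>M^3$, we conclude that
\begin{equation}\label{gain}
\langle Fx_N,x_N\rangle-\langle Fx_M,x_M\rangle\geq(\ell^2-o(1))\Lambda .
\end{equation}

\emph{Step 3: removing the mean weight.} Let $\bar w$ be the mean of the $w_n$,
$n\in\II$, with weights $\beta_n$. Put $\delta_n=w_n-\bar w$ and
$\overline W=\sum_i\bar w_iL_i$. By \eqref{trace},
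\[
\sum_{n\in\II}\beta_n\langle Fx_n,\overline Wx_n\rangle
=\sum_ar_a\phi_a\langle f_a,\overline Wf_a\rangle\geq0 .
\]
Sum over $\II$ the inequality
\[
\langle Fx_{n+1},x_{n+1}\rangle-\langle Fx_n,x_n\rangle
\leq-2\beta_n\langle Fx_n,W_nx_n\rangle+2\Lambda\EE(x_n).
\]
In view of \eqref{gain}, we get
\begin{equation}\label{flux}
(\ell^2-o(1))\Lambda\leq2\sum_{i=1}^m|Y_i|,\qquad
Y_i=\sum_{n\in\II}\beta_n\delta_{n,i}\langle Fx_n,L_ix_n\rangle .
\end{equation}

\emph{Step 4: a bound in terms of $V$.} Fix $i$ and write $L_i=H+K$, with $H$
symmetric and $K$ skew. We have $|\langle u,Hv\rangle|^2\leq\EE(u)\EE(v)$ and
$|\delta_{n,i}|\leq1$. By \eqref{en}, the contribution of $H$ to $Y_i$ is at most
$\Lambda\eta$ in absolute value. The contribution of $K$ is
\[
\sum_{r_a>r_b}(\phi_a-\phi_b)K_{ab}B_{ab},\qquad
K_{ab}=\langle f_a,Kf_b\rangle,\quad
B_{ab}=\sum_{n\in\II}\beta_n\delta_{n,i}x_{n,a}x_{n,b}.
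\]
For $r_a>r_b$ we have $0\leq\phi_a-\phi_b\leq\log(r_a/r_b)\leq\sqrt{r_a/r_b}$.
Hence, by \eqref{coco} and \eqref{en},
\[
\sum_{r_a>r_b}(\phi_a-\phi_b)^2r_bK_{ab}^2\leq\sum_ar_a\|Kf_a\|^2\leq2\eta .
\]
By \eqref{orth}, the sequences $(\sqrt{\beta_n/r_b}\,x_{n,b})_{n\in\II}$ are
orthonormal. Bessel's inequality, applied for each $a$, gives
\[
\sum_{a,b}\frac{B_{ab}^2}{r_b}
\leq\sum_a\sum_{n\in\II}\beta_n\delta_{n,i}^2x_{n,a}^2
\leq\sum_{n\in\II}\beta_n|w_n-\bar w|^2\leq V_{M^9}.
\]
The last inequality holds because $\bar w$ minimizes
$w\mapsto\sum_{\II}\beta_n|w_n-w|^2$. Consequently
\begin{equation}\label{YV}
|Y_i|\leq\Lambda\eta+\sqrt{2\eta V_{M^9}} .
\end{equation}

\emph{Step 5: a bound in terms of $D$.} Let $w$ attain the minimum that defines
$D_{M^9}$, and put $\sigma_n=\sum_{M\leq k<n}\beta_k(w_{k,i}-w_i)$. Then
$|\sigma_n|\leq2D_{M^9}$ for $M\leq n\leq N$. The sum
$s_n=\sum_{M\leq k<n}\beta_k\delta_{k,i}$ equals $\sigma_n-\vartheta_n\sigma_N$
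with $\vartheta_n\in[0,1]$. Thus $|s_n|\leq4D_{M^9}$, and $s_M=s_N=0$. Summation
by parts yields
\[
Y_i=-\sum_{n=M}^{N-2}s_{n+1}\,
\langle x_{n+1}-x_n,\;FL_ix_{n+1}+L_i^*Fx_n\rangle .
\]
From \eqref{coco}, \eqref{en} and the Cauchy--Schwarz inequality,
\begin{equation}\label{YD}
|Y_i|\leq C\Lambda\eta D_{M^9}.
\end{equation}

Inserting \eqref{YV} and \eqref{YD} in turn into \eqref{flux} proves
\eqref{claim}. Finally, let $M_k=2^{9^k}$. Since $V_n$ and $D_n$ are
nondecreasing, for large $k$ we have
\[
\sum_{M_{k+1}\leq n<M_{k+2}}\Big(\frac{\log n}{nV_n}+\frac1{nD_n\log n}\Big)
\leq C\Big(\frac{\log^2M_k}{V_{M_{k+1}}}+\frac1{D_{M_{k+1}}}\Big)
\leq C\eta(M_k).
\]
By Lemma \ref{energy}, $\sum_k\eta(M_k)<\infty$. This contradicts \eqref{test}.
\end{proof}

\section{The divergence of the algorithm (\protect\ref{TT}) with monotone step
sizes}

In this section and the next, $\HH$ is infinite dimensional, $\{\alpha_n\}$ is
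any sequence in a compact subset of $]0,1[$, $\lambda$ is any point of
$]0,2\nu[$, and $\varphi:[1,\infty[\to[1,\infty[$ is nondecreasing. We say that
the step sizes $\{\lambda_n\}$ \emph{admit a linear counterexample} if, for
$Q=\HH$ and some linear $S,A$ satisfying (A2) and (A3), some sequence generated
by \eqref{TT} does not converge strongly.

\begin{theorem}\label{sharpV}
If $\sum_{n\geq2}\frac{\log n}{n\varphi(n)}<\infty$, there are step sizes
decreasing to $\lambda$ that admit a linear counterexample and satisfy
$\sum_{k\leq n}(\lambda_k-\lambda)^2=O(\varphi(n))$.
\end{theorem}

As in \cite{GL,Hu,BT}, the orbit will slowly follow a curve that has no limit.
The new difficulty is to drive it with two fixed linear operators. We do this
first in continuous time.

Call a measurable function $\mu:[1,\infty[\to[0,1]$ \emph{escaping} if there are
a real separable Hilbert space $E$, a number $t_0\geq1$ and maps
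$x,a_1,a_2:[t_0,\infty[\to E$ such that:
\begin{enumerate}
\item[(a)] $\langle a_i(t),x(t')\rangle+\langle x(t),a_i(t')\rangle=0$ for all
$t,t'$ and $i=1,2$;
\item[(b)] $a_1$ and $a_2$ are square integrable;
\item[(c)] $r(t):=x(t)+\int_{t_0}^t\big((1-\mu)a_1+\mu a_2\big)$ has finite total
variation;
\item[(d)] $x(t)$ has no strong limit as $t\to\infty$.
\end{enumerate}
We pass to discrete time through the points $t_n=1+\sum_{k<n}\beta_k$, which
satisfy $cn\leq t_n\leq n$.

\begin{lemma}\label{transfer}
Let $\mu$ be escaping. Suppose that $w_n=(1-\mu_n,\mu_n)$ satisfies {\rm(H)} and
\begin{equation}\label{close}
\sup_n\Big|\sum_{k<n}\beta_k\mu_k-\int_1^{t_n}\mu\Big|<\infty .
\end{equation}
Then there are orthogonal operators $U_1,U_2$ on $\HH$ for which some sequence
generated by \eqref{gen} does not converge strongly.
\end{lemma}

\begin{proof}
By (a), the assignment $x(t)+\frac32a_i(t)\mapsto x(t)-\frac32a_i(t)$ preserves
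inner products. It defines an isometry between two closed subspaces of the
complexification $E_{\mathbb C}$, and so extends to a unitary operator $O_i$ on
$\HH_0=E_{\mathbb C}\oplus\ell^2$. Let $U_i$ be a unitary cube root of $O_i$ with
spectrum in $\{e^{\mathrm i\vartheta}:|\vartheta|\leq\pi/3\}$. As a real Hilbert
space, $\HH_0$ embeds in $\HH$. We extend $U_i$ by the identity on the
orthogonal complement.

We have $\|L_i\|\leq1$, so every $T_n$ is invertible. The operator
$B_i=I+U_i+U_i^2$ is also invertible, and
\[
L_iB_i\big(x+\tfrac32a_i\big)=3a_i,\qquad B_i=3I-L_i(2I+U_i).
\]
These two identities give
\begin{equation}\label{aL}
a_i(t)=L_i\big(x(t)+G_ia_i(t)\big),\qquad G_i=\tfrac32I-(2I+U_i)B_i^{-1}.
\end{equation}

For large $n$, put $\xi_n=x(t_n)$, $e_n=r(t_{n+1})-r(t_n)$ and
\[
\epsilon_n=\int_{t_n}^{t_{n+1}}(\|a_1\|+\|a_2\|)
+\operatorname{Var}_{[t_n,t_{n+1}]}r .
\]
Then $\sum\|e_n\|<\infty$, $\sum\epsilon_n^2<\infty$, and
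$\|x(t)-\xi_n\|\leq\epsilon_n$ on $[t_n,t_{n+1}]$. Averaging \eqref{aL} over this
interval shows that $\|L_i\xi_n\|\leq C\epsilon_n$. Let $s_n$ be the difference
inside the absolute value in \eqref{close}, and let $L=L_2-L_1$. By (c) and
\eqref{aL},
\[
\xi_{n+1}=T_n\xi_n+(s_{n+1}-s_n)L\xi_n+e_n+\sum_iL_ig_{n,i},\qquad
\|g_{n,i}\|\leq C\epsilon_n .
\]
Thus $z_n=\xi_n-s_nL\xi_n$ satisfies
\[
z_{n+1}=T_nz_n+e_n+\sum_iL_ig_{n,i}-s_{n+1}L(\xi_{n+1}-\xi_n)
-s_n\beta_nW_nL\xi_n .
\]
The last two terms again have the form $\sum_iL_ig'_{n,i}$ with
$\|g'_{n,i}\|\leq C\epsilon_n$. By Lemma \ref{pert},
$\sup_{n\geq k}\|z_n-\Phi_{n,k}z_k\|\to0$ as $k\to\infty$. By (d), $\{z_n\}$ is
not a Cauchy sequence. Hence $\{\Phi_{n,k}z_k\}_n$ is not a Cauchy sequence for
large $k$, and we take $x_1=\Phi_{k,1}^{-1}z_k$.
\end{proof}

Note that \eqref{close} holds for $\mu_n=\mu(t_n)$ if $\mu$ has bounded
variation. The next lemma produces monotone escaping functions by means of a
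kernel of divided differences, of the type introduced by Loewner.

\begin{lemma}\label{secant}
Let $\mu:[1,\infty[\to[0,1]$ be of class $C^3$. Assume that $\mu'(t)\neq0$ and
$t|\mu''(t)|+t^2|\mu'''(t)|\leq C|\mu'(t)|$ for large $t$, and that
$\int^\infty t^{-4}\mu'(t)^{-2}dt<\infty$. Then $\mu$ is escaping.
\end{lemma}

\begin{proof}
Put $\psi(\tau)=\mu(e^\tau)$ for large $\tau$. Extend $\psi$ to a $C^3$ function
on $\mathbb R$ that is affine near $-\infty$ and whose derivative never
vanishes. Then $|\psi''|+|\psi'''|\leq b|\psi'|$ for some $b>0$, and so
$|\psi'(\sigma)|\geq e^{-b|\sigma-\tau|}|\psi'(\tau)|$. Consider the symmetric
kernel
\[
q(\sigma,\tau)=\frac{e^{-\sigma}-e^{-\tau}}{\psi(\sigma)-\psi(\tau)}
=-\frac{\int_0^1e^{-\tau-s(\sigma-\tau)}ds}
{\int_0^1\psi'(\tau+s(\sigma-\tau))\,ds}.
\]
The first two $\sigma$-derivatives of each integral are bounded by a constant
times its absolute value. Therefore
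\begin{equation}\label{q}
|\partial_\sigma^jq(\sigma,\tau)|\leq
Ce^{(b+1)|\sigma-\tau|}\frac{e^{-\tau}}{|\psi'(\tau)|},\qquad j=0,1,2.
\end{equation}
The kernels $p_1(\sigma,\tau)=e^{-\tau}-\psi(\tau)q(\sigma,\tau)$ and $p_2=p_1+q$
are symmetric too, and
\begin{equation}\label{p}
(1-\psi(\tau))p_1(\sigma,\tau)+\psi(\tau)p_2(\sigma,\tau)=e^{-\tau}.
\end{equation}

Let $\kappa=b+2$, and let $E$ be the Sobolev space $H^2(\mathbb R)$ with the
inner product
\[
\langle u,v\rangle=\frac1{4\kappa^3}\int_{\mathbb R}
(\kappa^2u-u'')(\kappa^2v-v'').
\]
The function $\Gamma(\sigma)=(1+\kappa|\sigma|)e^{-\kappa|\sigma|}$ has Fourier
transform $4\kappa^3(\kappa^2+\xi^2)^{-2}$. Hence $\Gamma\in H^3(\mathbb R)$ and
$\langle u,\Gamma(\cdot-\tau)\rangle=u(\tau)$ for $u\in E$. For large $t=e^\tau$,
define
\[
x(t)=\Gamma(\cdot-\tau),\qquad a_i(t)=\Gamma'(\cdot-\tau)\,p_i(\cdot,\tau).
\]
Then $\langle a_i(e^\tau),x(e^\sigma)\rangle
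=\Gamma'(\sigma-\tau)p_i(\sigma,\tau)$, which is antisymmetric in
$(\sigma,\tau)$. This is (a). The first three derivatives of $\Gamma$ are
$O((1+|\sigma|)e^{-\kappa|\sigma|})$, so \eqref{q} gives
\[
\|a_i(t)\|\leq C\Big(\frac1t+\frac1{t^2|\mu'(t)|}\Big).
\]
As the $a_i$ are weakly continuous, (b) follows. By \eqref{p},
$\dot x=-(1-\mu)a_1-\mu a_2$, so $r$ is constant. Finally, $\|x(2t)-x(t)\|$ is a
positive constant, which gives (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharpV}]
Grouping the terms of the series shows that
$\sum_k4^k/\varphi(e^{2^k})<\infty$. For $t\geq1$, put
\[
\chi(t)=\sum_{k\geq1}\frac{2^k}{\varphi(e^{2^k})}\,t^{-2^{-k}} .
\]
The function $\chi$ is decreasing, $t^{1/2}\chi(t)$ is nondecreasing, $t|\chi'|$
and $t^2|\chi''|$ are at most $\chi$, and $\int_1^\infty\chi(t)\,dt/t<\infty$.
Keeping only the term with $2^k\leq\log t<2^{k+1}$ gives
$\log t\leq C\chi(t)\varphi(t)$ for $t\geq e^2$. Let
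\[
\mu(t)=\frac\lambda{2\nu}+\varepsilon\int_t^\infty s^{-3/2}\chi(s)^{-1/2}ds .
\]
Since $\chi(s)\geq(t/s)^{1/2}\chi(t)$, the integral is at most
$4(t\chi(t))^{-1/2}$. Choose $\varepsilon>0$ so that $\mu(1)<1$. We have
$t^{-4}\mu'(t)^{-2}=\varepsilon^{-2}\chi(t)/t$, so $\mu$ is escaping by Lemma
\ref{secant}. By Lemmas \ref{transfer} and \ref{red}, the step sizes
$\lambda_n=2\nu\mu(t_n)$ admit a linear counterexample. Moreover,
\[
\sum_{k\leq n}(\lambda_k-\lambda)^2\leq\frac C{\chi(n)}\sum_{k\leq n}\frac1k
=O(\varphi(n)).\qedhere
\]
\end{proof}

\section{The divergence of the algorithm (\protect\ref{TT}) with oscillating
step sizes}

We turn to the second test in \eqref{test}.

\begin{theorem}\label{sharpD}
If $\sum_{n\geq2}\frac1{n\varphi(n)\log n}<\infty$, there are step sizes
converging to $\lambda$ that admit a linear counterexample and satisfy
$\sum_{k\leq n}(1-\alpha_k)(\lambda_k-\lambda)=O(\varphi(n))$.
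\end{theorem}

The theorem rests on the following construction.

\begin{lemma}\label{osc}
Let $\varphi$ be as in Theorem \ref{sharpD}, let $\mu_\infty\in\,]0,1[$, and let
$0<\varepsilon<\min\{\mu_\infty,1-\mu_\infty\}$. There is an escaping function
$\mu=\mu_\infty+\delta$ such that $|\delta|\leq\varepsilon$, $\delta(t)\to0$ and
$|\int_1^t\delta|\leq\varphi(t)$ for all $t$.
\end{lemma}

The curve $x(t)$ will be a rectangular pulse travelling along a line. In
coordinates supplied by the Golay--Rudin--Shapiro recursion \cite{Go,Ru}, this
pulse is a much longer signal of constant modulus, whose direction jumps among
four values. The function $\delta$ follows these jumps by switching among four
frequencies, and moves the signal onto a new line as a longer rectangular pulse.
The mechanism imitates the resonant frequency conversion of pulses in optics,
and we justify it by classical first order averaging \cite{SVM}.

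\begin{proof}
\emph{Step 1: the parameters and the space.} Let $h_1$ be a large power of two.
Let $R_k$ be the largest power of two with $R_k^{10}\leq h_k$, and put
\[
h_{k+1}=R_kh_k,\qquad d_k=\min\{\varphi(h_k),R_k\}.
\]
Then $h_{k+1}\geq h_k^{21/20}$, so the sums of $1/(n\log n)$ over $]h_{k-1},h_k]$
are bounded away from zero. By the hypothesis on $\varphi$,
\begin{equation}\label{sum}
\sum_k\big(d_k^{-1}+R_k^{-1/2}\big)<\infty .
\end{equation}
Let $p_k$ be the power of two for which $\gamma_k:=d_k/p_k^2$ lies in
$[R_k^2/h_k,4R_k^2/h_k[$. When $k$ is fixed we omit it and write $h'=Rh$. The
number $h/p$ is an integer, and
\begin{equation}\label{par}
R^3\leq\gamma h'\leq4R^3,\qquad\frac4h\leq\gamma\leq4R^{-8},\qquad
p\gamma=\frac dp=\sqrt{d\gamma}\leq2R^{-7/2}.
\end{equation}
All constants below are independent of $k$.

Let $e_1,e_2$ be the standard basis of $\mathbb C^2$ and
$\mathcal V=\{\pm e_1,\pm e_2\}$. We take $E=\bigoplus_k(X_k\oplus Y_k)$, where
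$X_k=L^2(\mathbb R;\mathbb C^2)$ and $Y_k$ has an orthonormal basis
$\{u_v\}_{v\in\mathcal V}$. We compute with the complex inner product; its real
part is the one used in (a). We write $(b\otimes u)x=\langle x,u\rangle b$. Let
$Z$ be $-d/d\sigma$ on each $X_k$ and zero on each $Y_k$, so that $e^{tZ}$
translates functions to the right by $t$. Let $J$ be zero on each $X_k$, and let
$Ju_v=\mathrm i\omega_vu_v$ on $Y_k$, where the four numbers $\omega_v$ are
$2\pi j/p_k$, $j=1,\dots,4$.

Divide $[h_1,\infty[$ into consecutive stages, the $k$th of length $4h_{k+1}$.
Stage $k$ begins no earlier than $h_k$. Within it we use a local time
$t\in[-2h',2h']$.

\emph{Step 2: the pulse during stage $k$.} Write $R=2^l$. On $X_k$ define
$B=B_{l-1}\cdots B_0$, where
\[
B_j(g_1,g_2)=2^{-1/2}\big(g_1+g_2,\;e^{-2^jhZ}(g_1-g_2)\big).
\]
The operator $B$ is unitary and commutes with translations. Induction on the
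number of factors gives $v_0,\dots,v_{R-1}\in\mathcal V$ such that, for every
scalar function $g$,
\begin{equation}\label{golay}
B(ge_1)=R^{-1/2}\sum_{j=0}^{R-1}(e^{-jhZ}g)\,v_j .
\end{equation}
For $0\leq t<h'$, let $v(t)=v_{\lfloor t/h\rfloor}$.

Fix a smooth even function $\rho_0\geq0$ of integral one, supported in
$[-\frac12,\frac12]$, and let $\rho(\sigma)=\gamma\rho_0(\gamma\sigma)$. Set
\[
o_v=B^{-1}e^{(2h+2h')Z}(\rho v)\in X_k,\qquad\iota=\rho e_1\in X_{k+1},\qquad
b_v=\iota-o_v .
\]
These vectors have norm $O(\gamma^{1/2})$, and $\|Zb_v\|\leq C\gamma^{3/2}$.
Define
\[
y(t)=\frac1{\sqrt{h'}}\int_0^{h'}e^{(t-\tau)Z}
\big(\mathbf 1_{\tau>t}\,o_{v(\tau)}+\mathbf 1_{\tau\leq t}\,\iota\big)d\tau .
\]
Then
\begin{equation}\label{ydot}
\dot y=Zy+h'^{-1/2}\mathbf 1_{[0,h'[}(t)\,b_{v(t)} .
\end{equation}
Up to unitary operators, the two components of $y(t)$ are convolutions of $\rho$
with step functions whose squared norms add up to one. Thus $\|y\|\leq1$. We
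also have $\|Z\int_{\tau_1}^{\tau_2}e^{(t-\tau)Z}g\,d\tau\|\leq2\|g\|$, so
\begin{equation}\label{Zy}
\|Zy\|\leq CR\sqrt{\gamma/h'}\leq C\gamma .
\end{equation}
Next,
\[
\langle y(t),b_v\rangle=\frac1{\sqrt{h'}}\int_0^{h'}
\big(\mathbf 1_{\tau\leq t}-\mathbf 1_{\tau>t}\langle v(\tau),v\rangle\big)
(\rho*\rho)(t-\tau)\,d\tau .
\]
The function $\rho*\rho$ is even and supported in $[-1/\gamma,1/\gamma]$.
Consequently
\begin{equation}\label{cancel}
\begin{aligned}
&|\langle y(t),b_v\rangle|\leq h'^{-1/2}&&\text{for all }t\text{ and }v,\\
&\langle y(t),b_{v(t)}\rangle=0&&\text{if }t\in[0,h'[\text{ and }
\operatorname{dist}(t,h\mathbb Z)>1/\gamma .
\end{aligned}
\end{equation}

Consider the orthonormal vectors
$f_k=h_k^{-1/2}\mathbf 1_{[h_k,2h_k]}e_1\in X_k$. By \eqref{golay},
$y(t)=e^{(t+2h')Z}(\rho*f_k)$ for $t\leq0$, while $y(2h')=\rho*f_{k+1}$. Since
$\gamma h\geq R^2$,
\begin{equation}\label{ends}
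\|y(-2h')-f_k\|+\|y(2h')-f_{k+1}\|\leq C/R .
\end{equation}
The $X_k$-components of $y(t)$ and $b_v$ are supported in $[h/2,\infty[$, where
the vector $\iota$ of stage $k-1$ vanishes. Their $X_{k+1}$-components are
supported in $]-\infty,3h']$, where the vectors $o_v$ of stage $k+1$ vanish. In
both cases we use that $B^{-1}$ involves only translations to the right. Hence
$y(t)$ and the $b_v$ are orthogonal to the vectors $b_v$ of every other stage.

\emph{Step 3: the operators and the function $\delta$.} Put
\[
K_0=Z+J,\qquad K_1=\sum_kK^{(k)},\qquad
K^{(k)}=d_k^{-1/2}\sum_{v\in\mathcal V}(b_v\otimes u_v-u_v\otimes b_v),
\]
where $K^{(k)}$ uses the vectors of stage $k$. Both $K_0$ and $K_1$ are skew on
the space of vectors that have finitely many nonzero components, smooth and
compactly supported in each $X_k$. Our curve will stay in this space.

During stage $k$, let
\[
\delta(t)=\frac{2d}p\cos(\omega_{v(t)}t)\quad\text{for }0\leq t<h',
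\]
and let $\delta=0$ at all other times. By \eqref{par}, $\delta\to0$, and
$|\delta|\leq\varepsilon$ if $h_1$ is large. The primitive of $\delta$ vanishes
at the local times that are multiples of $p$, and it is bounded by
$d/\pi\leq\varphi(h_k)$ during stage $k$. So $\delta$ satisfies the stated
bounds.

\emph{Step 4: averaging.} For a piecewise $C^1$ curve $z$ and an equation
$\dot z=Pz$, we call $\int\|\dot z-Pz\|$ plus the sum of the norms of the jumps
of $z$ its \emph{defect}. During stage $k$, let
\[
G(t)=\delta(t)e^{-tJ}K^{(k)}e^{tJ}
=\frac{\delta(t)}{\sqrt d}\sum_v\big(e^{\mathrm i\omega_vt}b_v\otimes u_v
-e^{-\mathrm i\omega_vt}u_v\otimes b_v\big).
\]
On each interval $[jh,(j+1)h[\,\subset[0,h'[$ this function has period $p$ and
mean value
\[
\overline G(t)=\sqrt\gamma\,
\big(b_{v(t)}\otimes u_{v(t)}-u_{v(t)}\otimes b_{v(t)}\big).
\]
Put $\overline G=0$ outside $[0,h'[$, and define
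\[
z(t)=y(t)+(\gamma h')^{-1/2}\mathbf 1_{[0,h'[}(t)\,u_{v(t)} .
\]
By \eqref{ydot}, $\dot z-(Z+\overline G)z$ equals
$\sqrt\gamma\langle y,b_{v(t)}\rangle u_{v(t)}$ on $[0,h'[$ and zero elsewhere.
By \eqref{cancel}, this expression has norm at most $\sqrt{\gamma/h'}$ and
vanishes outside a set of measure $2R/\gamma$. Also, $z$ has at most $R+1$ jumps,
each of norm at most $2(\gamma h')^{-1/2}$. The defect of $z$ for the equation
$\dot z=(Z+\overline G)z$ is therefore at most
$CR(\gamma h')^{-1/2}\leq CR^{-1/2}$.

Let $N(t)=\int_0^t(G-\overline G)$. This operator vanishes at the multiples of
$p$ and outside $[0,h']$. It is a combination of the $b_v\otimes u_v$ and
$u_v\otimes b_v$ with coefficients $O(p\sqrt\gamma)$. Thus
\begin{equation}\label{N}
\|G\|+\|\overline G\|\leq C\gamma,\qquad\|N\|\leq Cp\gamma,\qquad
\|ZN\|\leq Cp\gamma^2 .
\end{equation}
During stage $k$ we set
\[
x(t)=e^{tJ}(I+N(t))z(t),
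\]
using the later stage at a common endpoint. By the last observation of Step 2,
$K_1x(t)=K^{(k)}x(t)$. Differentiation gives
\begin{align*}
e^{-tJ}\big(\dot x-(K_0+\delta K_1)x\big)
={}&(I+N)\big(\dot z-(Z+\overline G)z\big)\\
&+N(Z+\overline G)z-(Z+G)Nz .
\end{align*}
By \eqref{Zy} and \eqref{N}, the second line is $O(p\gamma^2)$. By \eqref{par},
$p\gamma^2h'\leq8R^{-1/2}$. The jumps between stages are bounded by
\eqref{ends}. Hence the total defect of $x$ for the equation
$\dot x=(K_0+\delta K_1)x$ is at most $C\sum_kR_k^{-1/2}<\infty$.

\emph{Step 5: conclusion.} We have $p^{-1}\gamma^{-1/2}=d^{-1/2}$. The operator
$K^{(k)}$ and the restriction of $J$ to $Y_k$ have norm $O(1/p)$. From
\eqref{Zy}, \eqref{cancel} and \eqref{N} we obtain, during stage $k$,
\[
\|K_0x\|+\|K_1x\|\leq C\big((dh')^{-1/2}+\gamma\big).
\]
The square of this bound has integral at most $C(d^{-1}+R^{-5})$ over the stage.
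By \eqref{sum}, $K_0x$ and $K_1x$ are square integrable. Put
\[
a_1=-K_0x+\mu_\infty K_1x,\qquad a_2=a_1-K_1x .
\]
Then (a) and (b) hold. Since $(1-\mu)a_1+\mu a_2=-(K_0+\delta K_1)x$, Step 4
gives (c). Finally, (d) follows from \eqref{ends}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharpD}]
Apply Lemma \ref{osc} with $\mu_\infty=\lambda/(2\nu)$, and let
$\lambda_n/(2\nu)$ be the mean value of $\mu$ on $[t_n,t_{n+1}]$. The differences
in \eqref{close} are zero, so Lemmas \ref{transfer} and \ref{red} give a linear
counterexample. Moreover,
\[
\Big|\sum_{k\leq n}\beta_k(\lambda_k-\lambda)\Big|
\leq2\nu\big(\varphi(t_n)+1\big)\leq4\nu\varphi(n).\qedhere
\]
\end{proof}

\section{Applications}

We keep $\HH$ infinite dimensional. For regular monotone step sizes, our results
decide each sequence individually.

\begin{corollary}\label{reg}
Let $\alpha_n$ be constant and $\lambda_n=g(n)$, where $g$ is a $C^3$ function
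from $[1,\infty[$ into a compact subset of $]0,2\nu[$. Assume that, for large
$t$, $g'\neq0$, $t|g''|+t^2|g'''|\leq C|g'|$, and $t^3g'(t)^2$ is monotone. Then
\eqref{TT} converges strongly for all data satisfying {\rm(A1)--(A4)} and all
$x_1$ if and only if
\[
\int^\infty\frac{dt}{t^4g'(t)^2}=+\infty .
\]
\end{corollary}

\begin{proof}
Put $u(t)=t^3g'(t)^2$. Eventual monotonicity gives $u(t)\leq C(1+u(n))$ for
$t\leq n$. Hence $(\lambda_k-\lambda_n)^2\leq C(1+u(n))/k$ for $k\leq n$, and
$V_n\leq C(1+u(n))\log n$. If the integral diverges, so does
$\sum1/(n(1+u(n)))$, and Theorem \ref{main} applies. If it converges, apply
Lemmas \ref{secant}, \ref{transfer} and \ref{red} to
$\mu(t)=g(1+(t-1)/\beta_1)/(2\nu)$.
\end{proof}

Table \ref{tab} lists four consequences. The first two come from Corollary
\ref{reg}, with $\alpha_n$ constant and $c\neq0$. The last two come from Theorems
\ref{main}, \ref{sharpV} and \ref{sharpD}.

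\begin{table}[h]
\centering
\begin{tabular}{lc}
\hline\hline
Hypothesis on the step sizes ($\theta>0$)&Strong convergence guaranteed iff\\
\hline
$\lambda_n=\lambda+cn^{-\theta}$&$\theta\geq1/2$\\
$\lambda_n=\lambda+cn^{-1/2}\log^\theta(n+1)$&$\theta\leq1/2$\\
$V_n=O((\log n)^\theta)$&$\theta\leq2$\\
$D_n=O((\log\log n)^\theta)$&$\theta\leq1$\\
\hline
\end{tabular}
\medskip
\caption{Thresholds for the algorithm \eqref{TT} with affine data}\label{tab}
\end{table}

We end with products of operators. An operator $F$ is firmly nonexpansive if
$2F-I$ is nonexpansive. Examples are the orthogonal projections, and the
Douglas--Rachford operators $\frac12(I+(2P_Y-I)(2P_X-I))$ of pairs $(X,Y)$ of
closed subspaces.

\begin{corollary}
Let $m\geq2$, and let $\varphi:[1,\infty[\to[1,\infty[$ be nondecreasing. The
following assertions are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{n\geq2}\frac1{n\varphi(n)\log n}=+\infty$.
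\item[(ii)] The sequence $F_{i_n}\cdots F_{i_1}x$ converges strongly for all
linear firmly nonexpansive operators $F_1,\dots,F_m$, all $x\in\HH$, and all
quasi-periodic sequences $\{i_n\}$ in $\{1,\dots,m\}$ such that, for some numbers
$\pi_i$,
\[
\#\{k\leq n:i_k=i\}=\pi_in+O(\varphi(n)),\qquad i=1,\dots,m.
\]
\end{enumerate}
If {\rm(i)} fails, there is a counterexample with $m=2$ in which $F_1,F_2$ are
Douglas--Rachford operators and neither is applied three times in a row.
\end{corollary}

\begin{proof}
If (i) holds, apply Theorem \ref{main} with $\alpha_n=\frac12$, $U_i=2F_i-I$ and
$w_{n,i}=\mathbf 1_{i=i_n}$. Here $D_n=O(\varphi(n))$.

Suppose that (i) fails. Take $\alpha_n=\frac12$, and let $\mu$ be given by Lemma
\ref{osc} with $\mu_\infty=\frac12$ and $\varepsilon=\frac16$. Put
\[
\mu_n=\Big\lfloor2\int_1^{t_{n+1}}\mu\Big\rfloor
-\Big\lfloor2\int_1^{t_n}\mu\Big\rfloor,\qquad i_n=1+\mu_n .
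\]
Since $\frac13\leq\mu\leq\frac23$, each $\mu_n$ is $0$ or $1$, and any three
consecutive terms have sum $1$ or $2$. Thus (H) and \eqref{close} hold, and each
index occurs $n/2+O(\varphi(n))$ times up to time $n$. Lemma \ref{transfer}
provides orthogonal operators $U_1,U_2$ such that some orbit of the product of
the $\frac12(I+U_{i_n})$ does not converge strongly.

In $\HH\oplus\HH$, which is isometric to $\HH$, let $X$ be the diagonal and
$Y_i=\{(U_ix,x):x\in\HH\}$. The Douglas--Rachford operator of $(X,Y_i)$ is
$\frac12(I+U_i)\oplus\frac12(I+U_i^{-1})$. This gives the counterexample for
$m=2$. For $m>2$, take $F_3=\dots=F_m=I$ and insert the indices $3,\dots,m$ after
each $i_n$.
\end{proof}

\end{document}
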